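# SPLITTING AN EQUATION INTO A SMOOTH PART AND A SMALL NONDIFFERENTIABLE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for Newton-like methods assume either that the operator is a smooth operator plus a term with a small Lipschitz constant, or only that it is locally close, in the Lipschitz norm, to linear operators $A(x)$. We determine when the second hypothesis implies the first. For operators from a whole real Banach space into itself, it does so exactly when the space is finite dimensional. In the Euclidean space $\mathbb R^d$, keeping the nondifferentiable term within a fixed factor $K\ge3$ costs a factor of exact order $\sqrt d$ in the Lipschitz constant of the derivative. On the unit ball of Hilbert space, smoothness cannot in general be improved at all. For every nonzero concave modulus $\omega$ there is a strongly monotone gradient whose derivative has modulus $\omega$, and which lies at a fixed uniform distance from every operator whose derivative has modulus $o(\omega)$.

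**MSC 2020.** 65J15, 47J25, 46T20, 41A65.

**Keywords.** Newton-like method, nondifferentiable term, splitting, modulus of continuity, smooth approximation, Hilbert space, Banach space.

## 1. INTRODUCTION

Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $H:D\to Y$ be an operator that need not be differentiable. A solution $x^*$ of

$$H(x)=0 \tag{1}$$

is commonly approximated by the Newton-like method

$$x_{k+1}=x_k-A(x_k)^{-1}H(x_k)\qquad(k\ge0), \tag{2}$$

where $A(x)\in L(X,Y)$. Two kinds of hypotheses are used in its analysis.

The first goes back to Zincenko [18] and to Zabrejko and Nguen [17]. One writes

$$H=F+G,\qquad \operatorname{Lip}G\le b,\qquad \operatorname{Lip}F'\le\ell, \tag{3}$$

with $F$ Fréchet differentiable, and takes $A=F'$. We call (3) a *splitting of type* $(b,\ell)$.

The second hypothesis involves only $H$ and $A$. Let $U(u,r)$ be the open ball with center $u$ and radius $r$. Let $\operatorname{lip}_uT$ be the limit, as $r\to0$, of the Lipschitz constant of $T$ on $U(u,r)$. On an open convex set, $\operatorname{Lip}T=\sup_u\operatorname{lip}_uT$. We call $A$ a *linearization of $H$ of type* $(b,\ell)$ if

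$$\operatorname{lip}_u\big(H-A(x)\big)\le b+\ell\|u-x\|\qquad(u,x\in D). \tag{4}$$

No continuity of $A$ is required. Condition (4) is what conditions (5) and (6) of Argyros [1] give for the normalized operator when the majorants $w=w_1$ are linear. Related conditions appear in Chen and Yamamoto [3] and, for divided differences, in Hernández and Rubio [7]. From (4) one obtains

$$\|x_{k+1}-x^*\|\le\|A(x_k)^{-1}\|\Big(b+\frac\ell2\|x_k-x^*\|\Big)\|x_k-x^*\|. \tag{5}$$

Thus $b$ governs the rate of method (2), and $\ell$ governs the size of its convergence domain.

A splitting gives a linearization of the same type, namely $A=F'$. The analysis in [1] allows three departures from Kantorovich's setting at once: a term $G$, a constant defect in $A$, and general moduli of continuity (for the last, see also [14]). On the real line the first of these absorbs the other two, because one can mollify $H$ and put the remainder into $G$. This raises a basic question about the theory. Are the more flexible conditions really weaker, or does every equation that satisfies them already have a good splitting?

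We prove the following.

(a) Let $H$ be defined on the Euclidean space $\mathbb R^n$ and have a linearization of type $(b,\ell)$. For every $\tau\ge3b$ it has a splitting of type $(\tau,\ell+3\sqrt n\,b\ell/\tau)$. The term $\sqrt n\,b\ell/\tau$ is optimal up to an absolute factor when the dimension of the Euclidean range is unrestricted. For fixed $\tau/b$, the order $\sqrt n$ is optimal already for square systems (Theorem 6).

(b) On the unit ball of $\ell_2$ there are operators with a linearization of type $(b,1)$, with $b$ as small as we please, such that $\operatorname{Lip}G\ge c$ whenever $H=F+G$ and $F'$ is uniformly continuous. Here $c>0$ is an absolute constant. For every $\alpha<1$ there is also an operator with an $\alpha$-Hölder derivative that is not a uniform limit of operators with Lipschitz derivative. An analogous statement holds for all moduli of continuity (Theorem 7).

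(c) Every operator $X\to X$ with a linearization has a splitting if and only if $\dim X<\infty$ (Theorem 8).

Real-valued functions on Hilbert space behave in the opposite way. The results of Nemirovskii and Semenov [10], Wells [16] and Lasry and Lions [9] provide approximations with Lipschitz derivative, with no dependence on the dimension. Earlier work is discussed further in Remarks 5, 10 and 11.

## 2. SPLITTING ANALYSIS FOR METHOD (2)

The letters $c,C,C_0$ denote positive absolute constants. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A map $T$ *has modulus* $\omega$ if $\|T(u)-T(v)\|\le\omega(\|u-v\|)$. Every uniformly continuous map on a convex set has a modulus. The space $\mathbb R^n$ carries the Euclidean norm.

The positive result comes from Gaussian smoothing, a standard device (see [11]).

**LEMMA 1.** *Let $H:\mathbb R^n\to Y$ have a linearization of type $(b,\ell)$. Then for every $\sigma>0$ it has a splitting of type*

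$$\big(2b+\ell\sigma\sqrt n,\ \ell+b/\sigma\big). \tag{6}$$

*Proof.* By (4), $H$ is locally Lipschitz and grows at most quadratically. Let $g$ be a standard Gaussian vector in $\mathbb R^n$. Then $F(x)=\mathbb E\,H(x+\sigma g)$ is smooth.

Fix $y^*\in Y^*$ of norm one and put $\varphi=y^*\circ H$. By Rademacher's theorem, $\varphi$ is differentiable almost everywhere. At points $u,\bar u$ of differentiability, (4) gives

$$\|\nabla\varphi(u)-y^*A(x)\|\le b+\ell\|u-x\|,\qquad \|\nabla\varphi(u)-\nabla\varphi(\bar u)\|\le2b+\ell\|u-\bar u\|. \tag{7}$$

Averaging the first inequality yields $\|F'(x)-A(x)\|\le b+\ell\sigma\sqrt n$. Hence $\operatorname{lip}_x(H-F)\le2b+\ell\sigma\sqrt n$ for every $x$.

For unit vectors $v,w$ we have

$$y^*F''(x)[v,w]=\sigma^{-1}\,\mathbb E\big[\langle g,w\rangle\,\langle\nabla\varphi(x+\sigma g),v\rangle\big].$$

The reflection $g\mapsto g-2\langle g,w\rangle w$ preserves the law of $g$ and changes the sign of $\langle g,w\rangle$. Averaging the two resulting expressions and using the second inequality in (7), we get

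$$|y^*F''(x)[v,w]|\le\frac1{2\sigma}\,\mathbb E\Big[|\langle g,w\rangle|\big(2b+2\ell\sigma|\langle g,w\rangle|\big)\Big]\le\frac b\sigma+\ell.\qquad\square$$

We now construct the operators that show the limits of Lemma 1. Fix integers $N\ge n\ge2$ and put

$$\delta=\sqrt{n/N}\le1,\qquad \mu(r)=r+\delta\min\{1,\sqrt n\,r\}. \tag{8}$$

For $y\in\mathbb R^N$ let $\|y\|_q=\big(N^{-1}\sum_k|y_k|^q\big)^{1/q}$. We write $L_2^N$ for $\mathbb R^N$ with the Hilbert norm $\|\cdot\|_2$. Note that $|y_k|\le\sqrt N\|y\|_2$. Products, absolute values and functions of vectors in $\mathbb R^N$ are taken coordinatewise.

**LEMMA 2.** *There are $\xi_1,\dots,\xi_N\in\{-1,1\}^n$ such that, for every $v\in\mathbb R^n$, the vector $\Xi v=(\langle\xi_k,v\rangle)_{k\le N}$ can be written as*

$$\Xi v=p+s,\qquad \|p\|_8\le4\|v\|,\qquad \|s\|_2\le4\delta\|v\|. \tag{9}$$

*Proof.* We use Chevet's inequality in the form due to Gordon [6]. Let $\Gamma$ be an $N\times n$ matrix, and $g$ a vector in $\mathbb R^N$, with independent standard Gaussian entries. If a norm on $\mathbb R^N$ satisfies $\|y\|_*\le\sigma(\sum_k y_k^2)^{1/2}$, then

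$$\mathbb E\max_{\|v\|=1}\|\Gamma v\|_*\le\mathbb E\|g\|_*+\sigma\sqrt n.$$

Take

$$\|y\|_*=\min\{\|p\|_8+\delta^{-1}\|s\|_2:\ y=p+s\}.$$

Choosing $p=0$ shows that $\sigma=n^{-1/2}$ is admissible. Choosing $s=0$ gives $\mathbb E\|g\|_*\le105^{1/8}<2$. So the expected maximum is less than $3$.

The matrix $\Xi$ of signs of $\Gamma$ equals $\sqrt{\pi/2}\;\mathbb E[\Gamma\mid\Xi]$. By Jensen's inequality,

$$\mathbb E\max_{\|v\|=1}\|\Xi v\|_*<3\sqrt{\pi/2}<4.$$

Some realization of $\Xi$ therefore satisfies (9). $\square$

With these vectors, define $h:\mathbb R^n\to L_2^N$ and a real function $f$ on the Hilbert sum $\mathbb R^n\oplus L_2^N$ by

$$h(x)=1-\cos\Xi x,\qquad f(x,z)=\frac1{\delta N}\sum_{k=1}^N\sin(\delta z_k)\big(1-\cos\langle\xi_k,x\rangle\big). \tag{10}$$

The function $f$ and its first two derivatives vanish at the origin, and

$$\nabla_zf(x,0)=h(x). \tag{11}$$

**LEMMA 3.** *We have $\operatorname{Lip}h\le8$. There is an absolute constant $C_0\ge1$ such that*

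$$\|h'(x)-h'(\bar x)\|\le C_0\,\mu(\|x-\bar x\|)\qquad(x,\bar x\in\mathbb R^n), \tag{12}$$

$$\|f''(u)-f''(\bar u)\|\le C_0\,\mu(\|u-\bar u\|)\qquad(\|u\|,\|\bar u\|\le1). \tag{13}$$

*Proof.* For $m\in\mathbb R^N$ put $[m]=\|m\|_4+\delta\|m\|_\infty$. By (9) and Hölder's inequality,

$$\|m\,\Xi v\|_2\le\|m\|_4\|p\|_4+\|m\|_\infty\|s\|_2\le4[m]\,\|v\|. \tag{14}$$

Since $h'(x)v=(\sin\Xi x)\,\Xi v$, this gives $\operatorname{Lip}h\le8$.

Let $u=(x,z)$, $\bar u=(\bar x,\bar z)$ and $r=\|u-\bar u\|$. From now on take

$$m=\min\{1,\ |\Xi(x-\bar x)|+\delta|z-\bar z|\}.$$

As $\|\xi_k\|=\delta\sqrt N=\sqrt n$, we have $\|m\|_\infty\le\min\{1,2\sqrt n\,r\}$. Decompose $\Xi(x-\bar x)=p+s$ as in (9). Then

$$m\le|p|+\min\{\|m\|_\infty,\ |s|+\delta|z-\bar z|\}.$$

The inequality $\|y\|_4^2\le\|y\|_\infty\|y\|_2$ now gives $\|m\|_4\le4r+(5\delta r\|m\|_\infty)^{1/2}$. Consequently,

$$[m]\le C\mu(r). \tag{15}$$

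Since $|\sin\Xi x-\sin\Xi\bar x|\le2m$, estimate (12) follows from (14) and (15) with $z=\bar z$.

To prove (13), put $t_k=\langle\xi_k,x\rangle$. The quadratic form of $f''(u)$ at a unit vector $(v,w)$ is

$$\frac1N\sum_k\Big(\alpha_kw_k^2+\beta_kw_k\langle\xi_k,v\rangle+\gamma_k\langle\xi_k,v\rangle^2\Big),$$

where

$$\alpha_k=-\delta\sin(\delta z_k)(1-\cos t_k),\qquad \beta_k=2\cos(\delta z_k)\sin t_k,\qquad \gamma_k=\delta^{-1}\sin(\delta z_k)\cos t_k.$$

When $u$ is replaced by $\bar u$, the changes in these coefficients satisfy

$$|\Delta\alpha|\le4\delta m,\qquad |\Delta\beta|\le4m,\qquad |\Delta\gamma|\le\min\{|z-\bar z|+2|\bar z|m,\ 2m/\delta\}.$$

The first sum therefore changes by at most $4\delta\|m\|_\infty$. By (14), the second changes by at most $16[m]$.

For the third sum, now write $\Xi v=p+s$ as in (9), so that $(\Xi v)^2\le2p^2+2s^2$. Use the first bound for $\Delta\gamma$ against $p^2$ and the second against $s^2$. Since $\|\bar z\|_2\le1$, the change is at most

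$$2(r+2\|m\|_4)\|p\|_8^2+4\delta^{-1}\|m\|_\infty\|s\|_2^2\le32r+64[m].$$

The norm of a self-adjoint operator is the supremum of the absolute value of its quadratic form on unit vectors. Thus (15) gives (13). $\square$

The next lemma is the key to all the lower bounds. Let $B$ be the closed ball of radius $1/2$ about the origin of $\mathbb R^n$.

**LEMMA 4.** *Let $\omega$ be a modulus. If $A:B\to L(\mathbb R^n,L_2^N)$ has modulus $\omega$, then*

$$\sup_B\|h'-A\|\ge\frac1{32}-\frac{\omega(n^{-1/2})}{\delta}. \tag{16}$$

*If $F$ is continuously differentiable near $B$, with values in $L_2^N$, and $F'$ has modulus $\omega$ on $B$, then*

$$\sup_B\|h-F\|_2\ge\frac1{32}-\frac{\omega(n^{-1/2})}{\delta}. \tag{17}$$

*Proof.* Let $x$ be uniformly distributed in $B$ and put $t_k=\langle\xi_k,x\rangle$. Then

$$\mathbb E\,t_k^2=\frac n{4(n+2)},\qquad \mathbb E\,t_k^4=\frac{3n^2}{16(n+2)(n+4)}.$$

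For a continuous map $E:B\to L(\mathbb R^n,L_2^N)$ define

$$J(E)=\frac1{nN}\sum_{k=1}^N\mathbb E\big[(E(x)\xi_k)_k\,\sin t_k\big].$$

We prove four estimates for this linear functional.

First, $(h'(x)\xi_k)_k=n\sin t_k$ and $\sin^2t\ge t^2-t^4/3$. Hence

$$J(h')\ge\frac n{n+2}\Big(\frac14-\frac1{16}\Big)\ge\frac3{32}. \tag{18}$$

Second, fix $k$ and let $\bar x=x-2t_k\xi_k/n$. This reflection preserves the law of $x$ and changes the sign of $\sin t_k$. Also $\|x-\bar x\|=2|t_k|/\sqrt n$. Therefore

$$\begin{aligned}\big|\mathbb E[(A(x)\xi_k)_k\sin t_k]\big|&=\tfrac12\big|\mathbb E\big[((A(x)-A(\bar x))\xi_k)_k\sin t_k\big]\big|\\&\le\tfrac12\sqrt{Nn}\;\mathbb E\,\omega\big(2|t_k|/\sqrt n\big).\end{aligned}$$

Since $\omega$ is concave and $\mathbb E|t_k|\le1/2$, we obtain

$$|J(A)|\le\frac{\omega(n^{-1/2})}{2\delta}. \tag{19}$$

Third, let $e_1,\dots,e_n$ be the standard basis. For any $T\in L(\mathbb R^n,L_2^N)$, the Cauchy–Schwarz inequality gives

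$$\frac1N\sum_k(T\xi_k)_k^2\le n\sum_{i=1}^n\|Te_i\|_2^2\le n^2\|T\|^2.$$

It follows that

$$|J(E)|\le\sup_B\|E\|. \tag{20}$$

Applying (20) to $E=h'-A$ and using (18) and (19), we get (16).

Fourth, let $G$ be a continuously differentiable map into $L_2^N$, and let $\mathbb E_{\partial B}$ denote the mean over the boundary sphere. The divergence theorem for the vector field $G_k(x)\sin(t_k)\,\xi_k$ gives

$$J(G')=\frac1N\sum_k\Big(4\,\mathbb E_{\partial B}[G_k\,t_k\sin t_k]-\mathbb E[G_k\cos t_k]\Big).$$

As $\mathbb E_{\partial B}\,t_k^2=1/4$, the Cauchy–Schwarz inequality yields

$$|J(G')|\le3\sup_B\|G\|_2. \tag{21}$$

Taking $G=h-F$ in (21) and $A=F'$ in (19), we get (17) from (18). $\square$

**REMARK 5.** By Lemma 3, $h'$ is Lipschitz up to an additive defect of order $\delta$, which is as small as we wish. Lemma 4 says that removing this small defect costs an error of order one. The reason is that each coordinate of $h$ bends at the scale $n^{-1/2}$ in its own direction $\xi_k$. One bend changes $h'$ only by about $\delta$, but an approximant that follows none of the bends misses all $N$ coordinates.

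Random matrices as in Lemma 2 are the usual source of large Hilbertian subspaces of $\ell_q^N$ (see [2]). The operator $h$ is a random Fourier feature map in the sense of [13]. $\square$

We can now state the main results. We begin with Euclidean spaces.

**THEOREM 6.** *Let $n\ge2$, $b,\ell>0$ and $\tau\ge3b$.*

(a) *Every $H:\mathbb R^n\to Y$ with a linearization of type $(b,\ell)$ has a splitting of type $(\tau,L)$ with*

$$L=\ell+3\sqrt n\,b\ell/\tau. \tag{22}$$

(b) *There are $N\le Cn(\tau/b)^2$ and an operator $H:\mathbb R^n\to\mathbb R^N$ with a linearization of type $(b,\ell)$, such that every splitting of $H$ of type $(\tau,L)$ satisfies*

$$L\ge c\sqrt n\,b\ell/\tau. \tag{23}$$

(c) *If $K\ge3$ and $d\ge CK^2$, there is an operator $H:\mathbb R^d\to\mathbb R^d$ with a linearization of type $(b,\ell)$, such that every splitting of $H$ of type $(Kb,L)$ satisfies $L\ge c\sqrt d\,\ell/K^2$.*

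*Proof.* Part (a) is Lemma 1 with $\sigma=(\tau-2b)/(\ell\sqrt n)$.

For (b), identify $L_2^N$ isometrically with $\mathbb R^N$ and put

$$\Lambda=64\tau,\qquad N=\big\lceil n(C_0\Lambda/b)^2\big\rceil,\qquad \nu=\frac\ell{C_0\Lambda},\qquad H(x)=\frac\Lambda\nu\,h(\nu x).$$

Then $b/(2C_0\Lambda)\le\delta\le b/(C_0\Lambda)$. By (12),

$$\|H'(x)-H'(\bar x)\|\le b+\ell\|x-\bar x\|,$$

so $H'$ is a linearization of type $(b,\ell)$.

Let $H=F+G$ be a splitting of type $(\tau,L)$. The map $A(x)=\Lambda^{-1}F'(x/\nu)$ stays within $1/64$ of $h'$, and its Lipschitz constant is at most $C_0L/\ell$. By (16),

$$\frac{C_0L}{\ell\,\delta\sqrt n}\ge\frac1{64},$$

which gives (23).

For (c), apply (b) with $\tau=Kb$ and with $n$ of order $d/K^2$, chosen so that $2\le n\le N\le d$. Compose the resulting operator with the coordinate projection $\mathbb R^d\to\mathbb R^n$ and the inclusion $\mathbb R^N\to\mathbb R^d$. A splitting of the composite restricts to a splitting of the original operator of the same type, so (23) applies. $\square$

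In Hilbert space the obstruction occurs on a fixed ball, and for well-conditioned convex minimization problems.

**THEOREM 7.** *Let $D$ be the open unit ball of $\ell_2$. There is an absolute constant $c>0$ for which the following hold. In both parts, $H:D\to\ell_2$ is the gradient of a strongly convex function and $\operatorname{Lip}(H-I)\le1/2$.*

(a) *For every $b\in(0,1]$ there is such an $H$ with a linearization of type $(b,1)$, for which every $F:D\to\ell_2$ with uniformly continuous derivative satisfies*

$$\sup_D\|H-F\|\ge c,\qquad \operatorname{Lip}(H-F)\ge c. \tag{24}$$

(b) *For every modulus $\omega$ with $\omega(1)=1$ there is such an $H$ whose Fréchet derivative exists and has modulus $\omega$, with the following properties. Let $\tilde\omega$ be any modulus satisfying*

$$\liminf_{t\to0}\tilde\omega(t)/\omega(t)=0. \tag{25}$$

*Then:*

1. *Every $F$ whose derivative has modulus $\tilde\omega$ satisfies (24).*
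2. *Every $A:D\to L(\ell_2,\ell_2)$ with modulus $\tilde\omega$ satisfies $\sup_D\|H'-A\|\ge c$.*
3. *If such an $A$ has self-adjoint invertible values, there is $u^*\in D$ for which the iteration map of method (2) for the equation $H(u)=H(u^*)$ has, at $u^*$, a derivative of spectral radius at least $c$.*

*Proof.* For each $n\ge2$ we shall choose $N_n\ge n$. Let $\delta_n,\mu_n,h_n,f_n$ be given by (8) and (10). Identify $\ell_2$ with the Hilbert sum of the spaces $\mathbb R^n\oplus L_2^{N_n}$, and write $u=(u_n)$. Put $\varepsilon=1/(4C_0)$, and let $H$ be the gradient of

$$\frac12\|u\|^2+\varepsilon\sum_{n\ge2}f_n(u_n).$$

By (13) and $f_n''(0)=0$, we have $\|\varepsilon f_n''\|\le1/2$ on the unit ball. As $f_n$ and $f_n'$ also vanish at the origin, the series converges and $\operatorname{Lip}(H-I)\le1/2$. In particular, the function is strongly convex.

Let $A_0(u)$ be the block diagonal operator with blocks $I+\varepsilon f_n''(u_n)$. Working in each block, we get

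$$H(u)-H(v)=\int_0^1A_0(v+t(u-v))(u-v)\,dt, \tag{26}$$

$$\|A_0(u)-A_0(v)\|\le\frac14\sup_n\mu_n(\|u-v\|). \tag{27}$$

Let $I_n$ be the inclusion of the summand $\mathbb R^n$, and $P_n$ the orthogonal projection onto the summand $L_2^{N_n}$. By (11),

$$P_nH(I_nx)=\varepsilon h_n(x).$$

Suppose that $F'$ and $A$ have modulus $\tilde\omega$. Apply Lemma 4 to the map $\varepsilon^{-1}P_nF(I_nx)$, to its derivative, and to $\varepsilon^{-1}P_nA(I_nx)I_n$. We find that each of the three quantities

$$\sup_D\|H-F\|,\qquad \operatorname{Lip}(H-F),\qquad \sup_D\|A_0-A\|$$

is at least

$$\frac\varepsilon{32}-\inf_n\frac{\tilde\omega(n^{-1/2})}{\delta_n}. \tag{28}$$

We take $c=\varepsilon/100$.

For (a), choose $N_n=n\lceil b^{-2}\rceil$. Then $\delta_n$ is a positive constant not exceeding $b$. By (26) and (27), $A_0$ is a linearization of type $(b,1)$. The infimum in (28) is zero for every modulus $\tilde\omega$, which proves (24).

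For (b), choose $N_n=\lceil n/\omega(n^{-1/2})^2\rceil$, so that

$$\omega(n^{-1/2})/\sqrt2\le\delta_n\le\omega(n^{-1/2}).$$

By concavity and monotonicity, $\delta_n\min\{1,\sqrt n\,r\}\le\omega(r)$. Also $r\le2\omega(r)$ for $r\le2$. Hence $\mu_n\le3\omega$ on $[0,2]$. By (26) and (27), $H'=A_0$ exists and has modulus $\omega$.

For small $t$, choose $n$ with $n^{-1/2}\le t\le2n^{-1/2}$. Then

$$\frac{\tilde\omega(n^{-1/2})}{\omega(n^{-1/2})}\le\frac{2\tilde\omega(t)}{\omega(t)}.$$

So (25) makes the infimum in (28) zero. This proves statements 1 and 2.

For statement 3, choose $u^*$ with $\|H'(u^*)-A(u^*)\|\ge\varepsilon/64$. Put $M=H'(u^*)$ and $S=M^{-1/2}A(u^*)M^{-1/2}$. Since $\frac12I\le M\le\frac32I$, we have $\|S-I\|\ge\varepsilon/96$. As $S$ is self-adjoint, its spectrum contains a number $\lambda$ with $|\lambda-1|\ge\varepsilon/96$.

The iteration map is $u\mapsto u-A(u)^{-1}(H(u)-H(u^*))$. By continuity of $A$, its derivative at $u^*$ is $I-A(u^*)^{-1}M$, which is similar to $I-S^{-1}$. Its spectral radius is therefore at least

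$$\Big|1-\frac1\lambda\Big|\ge\frac{|\lambda-1|}{1+|\lambda-1|}\ge\frac{\varepsilon}{97}.\qquad\square$$

Condition (25) cannot be weakened. If it fails, then $H'$ itself has a constant multiple of $\tilde\omega$ as a modulus.

Next we show that no infinite-dimensional space has the splitting property, even for linearizations that are Lipschitz.

**THEOREM 8.** *Let $X$ be a real Banach space.*

(a) *If $\dim X<\infty$, every operator $H:X\to X$ with a linearization has a splitting.*

(b) *If $\dim X=\infty$, then for all $b,\ell>0$ there is $H:X\to X$ with a linearization $A$ of type $(b,\ell)$ and $\operatorname{Lip}A\le\ell$, such that $H$ is not the sum of a Lipschitz operator and an operator with uniformly continuous derivative.*

*Proof.* Part (a) follows from Lemma 1 and the equivalence of norms. For (b) it suffices to treat $(b,\ell)=(1,2)$, since $H$ may be multiplied by a small constant. We use two known results.

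- A Banach space that carries a nonzero real function with bounded support and uniformly continuous derivative is superreflexive [4, Theorem V.3.2].
- If $Z$ is infinite dimensional and superreflexive, there are linear maps $I_j:\mathbb R^j\to Z$ and $P_j:Z\to\mathbb R^j$ with $P_jI_j=I$, $\|I_j\|\le1$ and $\sup_j\|P_j\|<\infty$. Indeed, $Z$ is $K$-convex by [12], and the conclusion for $K$-convex spaces is in [5].

Choose $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=e^*(e)=1$. Let $Z=\ker e^*$ and $W=Z\cap U(0,2)$.

*Step 1.* We construct a number $\kappa>0$ and $1$-Lipschitz maps $g_j:X\to X$ $(j\ge2)$ that vanish outside $U(0,1)$ and have the following property. For each modulus $\omega$ and all sufficiently large $j$,

$$\sup_W\|\Phi-g_j\|>\kappa\quad\text{for every }\Phi:W\to X\text{ whose derivative has modulus }\omega. \tag{29}$$

Suppose first that $Z$ is not superreflexive. Take $g_j(x)=(1-\|x\|)_+\,e$ and $\kappa=1/4$. If (29) failed for some $\Phi$, then $\varphi=e^*\circ\Phi$ would satisfy $\varphi(0)\ge3/4$, and $\varphi(x)\le1/4$ for $1\le\|x\|<2$. Let $\chi$ be a smooth function that vanishes exactly on $(-\infty,1/2]$. Both $\varphi$ and $\varphi'$ are bounded on $W$. So $\chi\circ\varphi$, extended by zero, would be a nonzero function on $Z$ with bounded support and uniformly continuous derivative. This is impossible.

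Suppose now that $Z$ is superreflexive, and take $I_j,P_j$ as above. Extend $P_j$ to $X$ by composing it with $x\mapsto x-e^*(x)e$, and let $\Lambda=\sup_j\|P_j\|$. Let $h_j$ be the operator (10) with $N=n=j$, regarded as a map of $\mathbb R^j$ into itself. It is $8$-Lipschitz and bounded by $2$. Put $\gamma=1/(4+8\Lambda)$ and

$$g_j(x)=\gamma\min\{1,(2-2\|x\|)_+\}\,I_jh_j(P_jx).$$

These maps are $1$-Lipschitz, and $P_jg_j(I_jx)=\gamma h_j(x)$ for $\|x\|\le1/2$. Applying (17) with $\delta=1$ to $\gamma^{-1}P_j\Phi(I_jx)$, we get

$$\sup_W\|\Phi-g_j\|\ge\frac\gamma{32\Lambda}-\omega(j^{-1/2}).$$

So (29) holds with $\kappa=\gamma/(64\Lambda)$.

*Step 2.* For integers $R\ge1$ and $j\ge2$ put

$$\theta(x)=\sin\big(e^*(x)/R\big),\qquad \psi(x)=R^2g_j(x/R^2),$$

$$H_{R,j}(x)=\theta(x)\psi(x),\qquad A_{R,j}(x)v=(\theta'(x)v)\,\psi(x).$$

We have $|\theta|\le1$, $\|\theta'\|\le R^{-1}$ and $\operatorname{Lip}\theta'\le R^{-2}$. Also $\|\psi\|\le R^2$ and $\operatorname{Lip}\psi\le1$. Hence $\operatorname{Lip}A_{R,j}\le2$. The identity

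$$H_{R,j}(u)-H_{R,j}(v)=\theta(u)(\psi(u)-\psi(v))+(\theta(u)-\theta(v))\psi(v)$$

shows, on letting $u,v\to x$, that $\operatorname{lip}_x(H_{R,j}-A_{R,j}(x))\le1$. Both $H_{R,j}$ and $A_{R,j}$ vanish outside $U(0,R^2)$.

Choose points $a_{R,j}$ on the line $\mathbb Re$ so that the balls $U(a_{R,j},4R^2)$ are pairwise disjoint. Define

$$H(x)=\sum_{R,j}H_{R,j}(x-a_{R,j}),\qquad A(x)=\sum_{R,j}A_{R,j}(x-a_{R,j}).$$

Near any point, at most one pair $(R,j)$ contributes. Therefore $\operatorname{Lip}A\le2$ and $\operatorname{lip}_u(H-A(u))\le1$ for all $u$. These two bounds give (4) with $(b,\ell)=(1,2)$.

*Step 3.* Suppose that $H=F+G$, where $\operatorname{Lip}G=K<\infty$ and $F'$ has modulus $\omega$. Fix $R$ so large that $\pi(K+1)/(2R)\le\kappa$. For $x\in W$ put

$$\Phi_j(x)=R^{-2}\Big[F\big(a_{R,j}+R^2x+\tfrac\pi2Re\big)-F\big(a_{R,j}+R^2x\big)\Big].$$

Both arguments lie in $U(a_{R,j},4R^2)$. The values of $H$ at them are $R^2g_j(x+\frac\pi{2R}e)$ and $0$, respectively. It follows that

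$$\sup_W\|\Phi_j-g_j\|\le\frac{\pi(K+1)}{2R}\le\kappa.$$

However, $\Phi_j'$ has the modulus $t\mapsto2\omega(R^2t)$, which does not depend on $j$. This contradicts (29) for large $j$. $\square$

We illustrate what Theorem 7 means for method (2).

**EXAMPLE 9.** Let $0<\alpha<1$ and $\omega(t)=t^\alpha$. The construction in Theorem 7(b) then uses $N_n=\lceil n^{1+\alpha}\rceil$. Since $\|H'(u)^{-1}\|\le2$, Newton's method for $H(u)=H(u^*)$ satisfies

$$\|u_{k+1}-u^*\|\le2\|u_k-u^*\|^{1+\alpha}$$

near every $u^*\in D$. Moreover, $r^\alpha\le b+b^{1-1/\alpha}r$, so $H'$ is a linearization of type $(b,b^{1-1/\alpha})$ for every $b>0$.

Nevertheless, $H$ has no splitting of type $(b,\ell)$ with $b<c$, however large $\ell$ is. If method (2) uses any Lipschitz $A$ with self-adjoint invertible values, then for some right-hand side its convergence factor, in the sense of statement 3, is at least $c$. The constant choice $A=I$ already has factor at most $1/2$. Thus, in the worst case over right-hand sides, no such method improves on the chord method by more than an absolute factor. $\square$

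**REMARK 10.** The failure in Hilbert space needs a range of large dimension. Let $H$ be a real function on a Hilbert space with a linearization of type $(b,\ell)$, where $b,\ell>0$. Let $E$ be a maximal $(b/\ell)$-separated set. For $x,y\in E$, condition (4) gives

$$\|A(x)-A(y)\|\le3\ell\|x-y\|,\qquad |H(y)-H(x)-A(x)(y-x)|\le2\ell\|x-y\|^2.$$

Under these inequalities, the extension theorem of Wells [16] provides $F$ with $\operatorname{Lip}F'\le C\ell$ and $(F,F')=(H,A)$ on $E$. Every point lies within $b/\ell$ of $E$, so $\operatorname{Lip}(H-F)\le Cb$. Hence one equation in infinitely many unknowns always has a splitting with absolute constants. $\square$

**REMARK 11.** Obstructions to smooth approximation in Hilbert space go back to Nemirovskii and Semenov [10], who found one for real functions and uniformly continuous second derivatives. Tsar'kov [15] studied the smoothness with which uniformly continuous maps between $L_p$ spaces can be approximated. The case $N=n$ of (17) concerns operators that are merely Lipschitz uniformly in $n$. It belongs to this circle of results, and we claim no novelty for it.

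What we have not found in the literature is the case $N/n\to\infty$. There the operator already has a uniformly continuous derivative, with any prescribed modulus, and that modulus still cannot be improved by approximation.

A dimension-dependent lower bound for smoothing real functions was proved by Kornowski and Shamir [8]. It concerns procedures that make few function queries, whereas Theorem 6 concerns all splittings, however they are obtained. $\square$

**REMARK 12.** Two points are not settled here. For square systems, Theorem 6 determines the dependence on the dimension, but leaves the dependence on $K$ between $K^{-2}$ and $K^{-1}$. In a general Banach space, Theorem 8 uses arbitrarily large balls, and we do not claim the stronger conclusions of Theorem 7 there. $\square$
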